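# The Lagrangian duality gap of the discrete Euclidean *k*-means problem with penalties is exactly 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-means problem with penalties, each point $j$ of a data set $\mathcal D\subseteq\mathbb R^\ell$ pays the smaller of its penalty $p_j$ and its squared distance to the nearest of $k$ centers. Ren, Xu, Du and Li (2022) obtain the ratio $6.357+\varepsilon$ by putting a price on centers and comparing their solution with a Lagrangian lower bound. We determine the best ratio that such a comparison can certify when the priced problem is solved exactly. For the discrete problem, where centers come from a given finite set, this ratio is exactly 2. A simplex gives the lower bound, and a deterministic polynomial time rounding of bi-point solutions, with no extra center, matches it. When centers may lie anywhere, we prove that the ratio is between $3/2$ and 2. A guarantee that loses nothing on the penalty term cannot have a ratio below $21/10$ against the Lagrangian bound.

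**Keywords:** $k$-means problem with penalties; Lagrangian relaxation; duality gap; bi-point rounding

## 1. Introduction

Clustering is a basic task of unsupervised learning, and $k$-means is its best known model. One chooses at most $k$ centers in $\mathbb R^\ell$ to minimize the total squared distance from $n$ given points to their nearest centers.

The problem is NP-hard (Aloise et al., 2009). Kanungo et al. (2004) obtained the ratio $9+\varepsilon$ by local search. The primal-dual method of Jain and Vazirani (2001) then led to $6.357+\varepsilon$ (Ahmadian et al., 2017), $6.129+\varepsilon$ (Grandoni et al., 2022) and $5.912+\varepsilon$ (Cohen-Addad et al., 2022). More recently, iterative rounding has given $4+\varepsilon$ (Byrka et al., 2026), and dual fitting has given $3+\ln 2+\varepsilon$ (Anand et al., 2026).

In the $k$-means problem with penalties, a client $j$ may stay unserved at cost $p_j$. Zhang et al. (2019) and Feng et al. (2019) proved the ratios $25+\varepsilon$ and $19.849+\varepsilon$. Ren et al. (2022) reached $6.357+\varepsilon$ in quasi-polynomial time. They pass to a discrete problem, replace the bound on the number of centers by a price $\lambda$ per center, and charge their solution to a dual solution of the priced problem.

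We ask how far this approach can go. However the priced problem is relaxed, the resulting lower bound is at most the value $\mathrm{LAG}_k$ obtained by solving it exactly at the best price. The limit of the approach is therefore the *Lagrangian duality gap*, the supremum of $\mathrm{OPT}_k/\mathrm{LAG}_k$. It equals the worst loss in rounding a *bi-point solution*, that is, a convex combination of two solutions whose average size is $k$.

For metric $k$-median this gap is 2, by the rounding of Jain and Vazirani (2001) and a well-known star example (see Jain et al., 2002). Smaller losses are possible with additional centers (Li and Svensson, 2016; Byrka et al., 2017; Gowda et al., 2023). Squared distances violate the triangle inequality, and for them the analysis of Jain and Vazirani gives the factor 6. To our knowledge, the exact factor was not known, with or without penalties. For unrestricted centers, the best published lower bound we know is $(16+\sqrt5)/15\approx1.2157$ (Grandoni et al., 2022). It needs no penalties, but it concerns the weaker linear programming relaxation.

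The main contributions of this paper are as follows.

- For the discrete Euclidean problem, with or without penalties, the gap is exactly 2 (Theorems 1 and 2). The lower bound is a Euclidean version of the star example. The new part is the proof that no example is worse.
- For unrestricted centers and individual penalties, the gap is at least $3/2$ (Theorem 1). This is tight in the limit where the weight of the smaller solution in the bi-point tends to zero. Without penalties, the loss tends to 1 in the same limit (Theorem 3).
- The argument of Ren et al. (2022, Lemma 1) loses no factor on the penalties. A guarantee of this stronger form, with at most $k$ centers, needs a ratio of at least $21/10$, even for unrestricted centers (Theorem 1).

These are limits on what Lagrangian lower bounds can certify. They are not hardness of approximation results.

### 1.1 Organization

Section 2 defines the problem and the gap. Section 3 gives the examples. Section 4 presents the rounding algorithm and its analysis, and Section 5 lists the remaining questions.

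## 2. Preliminaries

Write $c(x,y)=\|x-y\|^2$ and $c(x,S)=\min_{y\in S}c(x,y)$, with $c(x,\emptyset)=\infty$.

**Definition 1.** *(The $k$-means problem with penalties) We are given a multiset $\mathcal D$ of $n$ clients in $\mathbb R^\ell$, penalties $p_j\in[0,\infty]$, a nonempty set $\mathcal F\subseteq\mathbb R^\ell$ and an integer $k\ge1$. For finite $S\subseteq\mathcal F$, let*

$$\mathrm{cost}(S)=\sum_{j\in\mathcal D}\min\{p_j,c(j,S)\},\qquad \mathrm{OPT}_k=\min_{|S|\le k}\mathrm{cost}(S).$$

*The problem is discrete if $\mathcal F$ is finite, and continuous if $\mathcal F=\mathbb R^\ell$. It is without penalties if all $p_j=\infty$.*

Following Ren et al. (2022), we call the discrete problem DKPP. The exact Lagrangian bound is

$$\mathrm{LAG}_k=\max_{\lambda\ge0}\ \min_{S\subseteq\mathcal F}\ \big(\mathrm{cost}(S)+\lambda(|S|-k)\big).$$

Their analysis uses the dual program DKM-P($\lambda$):

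$$\max\ \sum_{j\in\mathcal D}\alpha_j-\lambda k\qquad\text{s.t.}\quad\sum_{j\in\mathcal D}[\alpha_j-c(j,i)]^+\le\lambda\ \ \forall i\in\mathcal F,\qquad 0\le\alpha_j\le p_j\ \ \forall j\in\mathcal D.$$

Every feasible $\alpha$ satisfies $\sum_j\alpha_j\le\mathrm{cost}(S)+\lambda|S|$ for all $S$. Hence every such dual value is at most $\mathrm{LAG}_k$. By duality, so is the value of their linear relaxation KM-P.

**Lemma 1.** *Suppose that $k_1<k<k_2$, $a+b=1$ and $ak_1+bk_2=k$. Then*

$$\mathrm{LAG}_k\le a\,\mathrm{OPT}_{k_1}+b\,\mathrm{OPT}_{k_2}.\tag{1}$$

*Either $\mathrm{LAG}_k=\mathrm{OPT}_k$, or equality holds in (1) for some such $k_1,k_2$.*

*Proof.* The number $\mathrm{LAG}_k$ is the maximum of $v$ subject to $\lambda\ge0$ and $v\le\mathrm{OPT}_h+\lambda(h-k)$ for all $h$. Averaging two constraints gives (1).

Only finitely many constraints matter, since $\mathrm{OPT}_h$ is constant for $h\ge n$. The dual program minimizes the mean of $\mathrm{OPT}_h$ over distributions of $h$ with mean at most $k$. As $\mathrm{OPT}_h$ is nonincreasing, we may require the mean to equal $k$. A basic optimal solution then has at most two nonzero entries. □

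We will use two standard identities. If points $x_i$ have weights $w_i\ge0$, total weight $W>0$ and weighted mean $\bar x$, then for every $z$,

$$\sum_iw_ic(x_i,z)=\sum_iw_ic(x_i,\bar x)+Wc(\bar x,z),\qquad\sum_{i<i'}w_iw_{i'}c(x_i,x_{i'})=W\sum_iw_ic(x_i,\bar x).\tag{2}$$

## 3. The Simplex Examples and the Main Conclusions

For $k\ge2$, let $v_1,\dots,v_{k+1}$ be unit vectors forming a regular simplex centered at $0$. Put $\beta=(k+1)/k$, so that $c(v_i,v_{i'})=2\beta$ for $i\ne i'$.

A *pile of value $\pi$* at a point $x$ consists of $M$ clients at $x$, each with penalty $\pi/M$. Its cost is $\min\{\pi,Mc(x,S)\}$. For large $M$, it pays $\pi$ unless a center lies almost exactly at $x$.

**Theorem 1.**

1. *For every $k\ge2$, some instance of DKPP without penalties has $\mathrm{OPT}_k\ge\frac{2k}{k+1}\mathrm{LAG}_k$ and $\mathrm{OPT}_k>0$.*
2. *For every $k\ge2$ and $\varepsilon>0$, some continuous instance has $\mathrm{OPT}_k\ge\big(\frac{3k}{2k+1}-\varepsilon\big)\mathrm{LAG}_k$ and $\mathrm{OPT}_k>0$.*
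3. *For every $1\le\rho<21/10$, there is a continuous instance with $k=4$ in which no set $S$ of at most $k$ centers and no $\mathcal D_p\subseteq\mathcal D$ satisfy*

$$\sum_{j\in\mathcal D\setminus\mathcal D_p}c(j,S)+\rho\sum_{j\in\mathcal D_p}p_j\le\rho\cdot\mathrm{LAG}_k.\tag{3}$$

*Proof.* **Part 1.** Put one client at each $v_i$, and let $\mathcal F=\{0,v_1,\dots,v_{k+1}\}$. We have $\mathrm{OPT}_1\le k+1$ and $\mathrm{OPT}_{k+1}=0$. Inequality (1) with $a=1/k$ gives $\mathrm{LAG}_k\le\beta$.

A solution containing $0$ omits at least two vertices and costs at least 2. A solution without $0$ omits a vertex and costs at least $2\beta$. Hence $\mathrm{OPT}_k\ge2$.

**Part 2.** At each $v_i$, put one client of penalty 4 and a pile of value $\beta$. The solutions $\{0\}$ and $\{v_1,\dots,v_{k+1}\}$ give $\mathrm{LAG}_k\le\beta(1+\beta)$.

With at most $k$ centers, two vertices share a nearest center. Let their distances to it be $x\le y$, so $x+y\ge\sqrt{2\beta}$. Put $\eta=\sqrt{\beta/M}$, with $M$ large.

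- If $x\ge\eta$, both piles are paid in full. The two single clients pay at least $\min\{4,x^2+y^2\}\ge\beta$.
- If $x<\eta$, then $y\ge\sqrt{2\beta}-\eta$. The clients at the farther vertex pay at least $\beta+(\sqrt{2\beta}-\eta)^2$.

Thus $\mathrm{OPT}_k\ge3\beta-O(\eta)$. The claim follows because $3/(1+\beta)=3k/(2k+1)$.

**Part 3.** Let $k=4$. Put a client of penalty 4 at each $v_i$, a pile of value 2 at each $\frac43v_i$, and a pile of value $34/27$ at $0$. The solutions $\{0\}$ and $\{\frac43v_1,\dots,\frac43v_5\}$ give

$$\mathrm{LAG}_4\le\frac14(5+10)+\frac34\Big(\frac59+\frac{34}{27}\Big)=\frac{46}9.$$

It suffices to show that $J(S)=\sum_j\min\{p_j,c(j,S)/\rho\}$ exceeds $46/9$ whenever $|S|\le4$. Put $\eta=\sqrt{5/M}$. A pile with no center within distance $\eta$ contributes its full value to $J(S)$. If there are three such piles, then $J(S)\ge4+34/27>46/9$.

Otherwise the four centers lie within distance $\eta$ of four different piles. We have $c(v_i,\frac43v_i)=1/9$, and $c(v_i,\frac43v_{i'})=31/9$ for $i\ne i'$. According to whether the pile at $0$ is one of the four or not,

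$$J(S)\ge\frac{21}{9\rho}+4-O(\eta)\qquad\text{or}\qquad J(S)\ge\frac{35}{9\rho}+2+\frac{34}{27}-O(\eta).$$

Without the error terms, both bounds equal $46/9$ at $\rho=21/10$. Both therefore exceed $46/9$ when $\rho<21/10$ and $M$ is large. □

Parts 2 and 3 remain true for every $\mathcal F$ containing the clients and the origin, which is their centroid. Refining such a discretization therefore does not help. In particular, the integrality gap of KM-P on these discretizations is at least $3/2$ in the limit.

Inequality (3) is the form that the proof of Ren et al. (2022, Lemma 1) yields when exactly $k$ centers are opened. Indeed, a penalized client there has $\alpha_j=p_j$ and contributes to no open center.

## 4. The Rounding Algorithm as Well as Our Main Results

Let $A$ and $B$ be lists of $k_1<k$ and $k_2>k$ centers, both of finite cost. Repetitions are allowed. Put

$$\Delta=k_2-k_1,\qquad m=k_2-k,\qquad a=m/\Delta,\qquad b=1-a,\qquad V=a\,\mathrm{cost}(A)+b\,\mathrm{cost}(B).$$

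We will find at most $k$ centers in $A\cup B$ of cost at most $2V$. The members of $B$ are called *leaves*.

Grouping leaves into stars and taking the best of several roundings follow Li and Svensson (2016) and Byrka et al. (2017). Moving a whole cluster and estimating its cost through its centroid follows Kanungo et al. (2004). We use the following notation, of which B to E are needed only when $A\neq\emptyset$.

**A.** Assign each client to a nearest leaf, and let $\mathcal D_i$ be the clients of leaf $i$. Let $A_i$ and $B_i$ be their total costs, including penalties, under $A$ and $B$.

**B.** Let $E_i$ consist of the clients $j\in\mathcal D_i$ with $c(j,A)\le p_j$ and $c(j,i)\le p_j$. Let $w_i=|E_i|$, and let $\mu_i$ be the centroid of $E_i$, with $\mu_i=i$ if $E_i=\emptyset$. Put $e_i=w_ic(\mu_i,i)$.

**C.** Let $\beta_i=\sum_{j\in\mathcal D_i\setminus E_i}[p_j-c(j,i)]^+$. A client with a positive term pays $p_j$ under $A$. Hence $\beta_i$ is at most the cost of $\mathcal D_i\setminus E_i$ under $A$.

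**D.** For $z\in\mathbb R^\ell$, define

$$g_i(z)=\beta_i+w_ic(\mu_i,z)-e_i,\qquad h_i(z)=\beta_i+w_ic(\mu_i,z)+2e_i.$$

Suppose we close $i$, send $E_i$ to $z$, and penalize the rest of $\mathcal D_i$. By (2), the cost of $\mathcal D_i$ becomes $B_i+g_i(z)\le B_i+h_i(z)$.

**E.** Let $\sigma(i)\in A$ minimize $h_i$ over $A$, and put $\delta_i=h_i(\sigma(i))$. A nonempty set $\sigma^{-1}(f)$ is the *star* with center $f$.

---

**Algorithm 1** BR

1. Let $S_2$ consist of $A$ and the $k-k_1$ leaves with the largest values of $A_i-B_i$. If $a\ge1/2$ or $A=\emptyset$, output $S_2$ and stop.
2. If $m=1$, let $S_1$ be the cheapest of the solutions $B\setminus\{i\}$ and $(B\setminus\{i,i'\})\cup\{f\}$, over leaves $i\ne i'$ and $f\in A$.
3. If $m\ge2$, arrange each star in a path, with its two largest values of $\delta_i$ at the ends. List the edges of all paths in order, one path after another, and regard the list as cyclic. For each window of $m$ consecutive edges, form a solution from $B$ by closing their endpoints and opening the centers of their stars. Let $S_1$ be the cheapest of these solutions.
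4. Output the cheaper of $S_1$ and $S_2$.

---

In Step 3, a star containing $r\ge1$ edges of the window loses at least $r+1$ leaves and gains one center. Thus the output always has at most $k$ centers.

### 4.1 Approximation ratio analysis

For any numbers $y_i\in[0,1]$ with $\sum_iy_i\le k-k_1=b\Delta$, Step 1 gives

$$\mathrm{cost}(S_2)\le\mathrm{cost}(A)-\sum_iy_i(A_i-B_i).\tag{4}$$

If $a\ge1/2$, taking $y=0$ gives $\mathrm{cost}(S_2)\le2V$. If $A=\emptyset$, taking all $y_i=b$ gives $\mathrm{cost}(S_2)\le V$. From now on, we assume $a<1/2$ and $A\ne\emptyset$.

Put $\omega=\mathrm{cost}(S_1)-\mathrm{cost}(B)$ and $\theta_i=2ay_i$. By (4),

$$(1-2a)\,\mathrm{cost}(S_1)+2a\,\mathrm{cost}(S_2)\le2V+(1-2a)\omega-\sum_i\big(\theta_iA_i+(1-\theta_i)B_i\big).$$

So the output costs at most $2V$ if some admissible $y$ satisfies

$$(1-2a)\,\omega\le\sum_i\big(\theta_iA_i+(1-\theta_i)B_i\big).\tag{5}$$

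Let $f(j)$ be a nearest center of $A$ to $j$. Let $\pi_i$ be the distribution of $f(j)$ for uniform $j\in E_i$, or any distribution on $A$ if $E_i=\emptyset$. Denote its mean by $\bar f_i$, and write

$$\Phi_i(\theta)=A_i+\frac{1-\theta}{\theta}B_i.$$

**Lemma 2.** *Every leaf $i$ satisfies*

$$\Phi_i(\theta)\ge(1-\theta)\delta_i\qquad\text{for }0<\theta\le\tfrac12,\tag{6}$$

$$\Phi_i(\theta)\ge(1-\theta)\sum_{f\in A}\pi_i(f)h_i(f)+\theta\,h_i(\bar f_i)\qquad\text{for }0<\theta\le\tfrac13.\tag{7}$$

*Proof.* Translate so that $\mu_i=0$. For $j\in E_i$,

$$\the\theta\|j-f(j)\|^2+(1-\theta)\|j\|^2=\|j-\theta f(j)\|^2+\theta(1-\theta)\|f(j)\|^2.$$

Sum over $E_i$. By convexity, $\sum_j\|j-\theta f(j)\|^2\ge w_i\theta^2\|\bar f_i\|^2$. By (2), $\sum_jc(j,i)=\sum_j\|j\|^2+e_i$. Together with item C, these give

$$\Phi_i(\theta)\ge\beta_i+(1-\theta)w_i\sum_f\pi_i(f)\|f\|^2+\theta w_i\|\bar f_i\|^2+\frac{1-\theta}{\theta}e_i.$$

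The coefficient of $e_i$ is at least $2(1-\theta)$ for $\theta\le1/2$, and at least 2 for $\theta\le1/3$. Both claims follow. □

**Lemma 3.** *If $m\ge2$, then Algorithm 1 has cost at most $2V$. Moreover, $\omega\le\frac32a\sum_i\delta_i$.*

*Proof.* Let $\Lambda$ be the number of edges in Step 3. There are at most $k_1$ stars, so $\Lambda\ge\Delta>m$. Put $\xi=\Delta/\Lambda\le1$. For a leaf $i$ in a star of size $N$, put $\nu_i=1-1/N$. Then $\sum_i\nu_i=\Lambda$.

Choose a window uniformly at random. A leaf in a star of size one is never closed. In a larger star, an end leaf is closed with probability $m/\Lambda$, and an inner leaf with probability $(m+1)/\Lambda$. The average of these probabilities over the star is

$$\frac{m+2\nu_i-1}{\Lambda}\le a\xi\Big(\nu_i+\frac12\Big).$$

The smaller probabilities belong to the largest values of $\delta_i$. Therefore

$$\omega\le\sum_{i:\,\nu_i\ge1/2}a\xi\Big(\nu_i+\frac12\Big)\delta_i,$$

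which proves the second claim.

Take $y_i=b\xi\nu_i$. These numbers sum to $b\Delta$, and $\theta_i=2ab\xi\nu_i\le1/2$. By (6), the term of leaf $i$ in (5) is at least $\theta_i(1-\theta_i)\delta_i$. As $\xi\le1$, it remains to check that

$$(1-2a)\Big(\nu+\frac12\Big)\le2b\nu(1-2ab\nu)\qquad\text{for }\tfrac12\le\nu\le1.$$

The right side minus the left side is concave in $\nu$. At $\nu=1/2$, it equals $2a^2-a^3\ge0$. At $\nu=1$, it equals $\frac12-3a+8a^2-4a^3\ge\frac12-3a+6a^2>0$. □

We turn to $m=1$, the case of the extremal example. Here $a=1/\Delta$ and $\Delta\ge3$, and (6) alone is too weak. The last term of (7) supplies the missing amount. Roughly, it can be small for many leaves only if at least three centers of $A$ are about equally cheap to move to. In that event, three further leaves contribute to the bound.

If $\omega\le0$, then $\mathrm{cost}(S_1)\le\mathrm{cost}(B)\le2V$. Otherwise, scale squared distances and penalties so that $\omega=2$. We keep this normalization through Lemma 6. Step 2 implies

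$$g_i(i')\ge2,\qquad h_i(f)+h_{i'}(f)\ge2\qquad\text{for all leaves }i\ne i'\text{ and all }f\in A.\tag{8}$$

**Lemma 4.** *For every $z\in\mathbb R^\ell$ and every set $T$ of leaves,*

$$\sum_{i\in T}\min\Big\{h_i(z),\frac89\Big\}\ge\frac89(|T|-1).$$

*Proof.* After removing the leaves with $h_i(z)\ge8/9$, it suffices to prove $\sum_{i\in T}h_i(z)\ge\frac89(|T|-1)$. Let $W=\sum_{i\in T}w_i$. If $W=0$, then (8) gives $h_i(z)=\beta_i\ge2$ for all $i\in T$.

Otherwise, let $\bar\mu$ be the weighted mean of the $\mu_i$, and let $Q=\sum_{i\in T}w_ic(\mu_i,\bar\mu)$. Since $g_i(i)=\beta_i\ge0$, (8) and (2) give

$$2(|T|-1)\le\sum_{i,i'\in T}\frac{w_{i'}}Wg_i(i')=\sum_{i\in T}(\beta_i-e_i)+Q+\sum_{i\in T}w_ic(i,\bar\mu).$$

Now $c(i,\bar\mu)\le\frac54c(\mu_i,\bar\mu)+5c(\mu_i,i)$. Hence the right side is at most

$$\sum_{i\in T}(\beta_i+4e_i)+\frac94Q\le\frac94\sum_{i\in T}h_i(z).\qquad\square$$

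For $f\in A$, let $i_f$ be a leaf minimizing $h_i(f)$, and put

$$\tau_f=\min\Big\{2,\ \min_{i\ne i_f}h_i(f)\Big\}.$$

By (8) and $h_i\ge0$, we have $1\le\tau_f\le2$ and $h_{i_f}(f)\ge2-\tau_f$. Number the centers $f_1,\dots,f_{k_1}$ so that their values satisfy $\tau_1\le\dots\le\tau_{k_1}$.

Choose a set $T_0$ of $\Delta$ leaves, none of which is of the form $i_f$. The remaining leaves can be numbered $l_1,\dots,l_{k_1}$ so that

$$\delta_{l_r}\ge2-\tau_r.\tag{9}$$

Indeed, give a leaf of the form $i_f$ the largest index $r$ for which it equals $i_{f_r}$. All other leaves have $\delta_i\ge1$, so they may take the unused indices.

If $k_1<3$, then for $k_1<r\le3$ we set $\tau_r=2$ and let $l_r$ be a fictitious leaf with all costs zero. If $k_1=1$, we also set $f_2=f_1$ and give this copy probability zero in every $\pi_i$. Finally, define

$$t=\tau_3-\tau_1,\qquad\psi(\gamma)=\frac89(2\gamma-\gamma^2).$$

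**Lemma 5.** *Let $0<\theta\le1/3$, $R=(1-\theta)/\theta$ and $0\le\gamma\le\min\{1,9Rt/40\}$. Then*

$$\sum_{i\in T_0}\Phi_i(\theta)\ge(1-\theta)\tau_1\Delta+\theta(\Delta-1)\psi(\gamma).$$

*Proof.* Let $z=(f_1+f_2)/2$. Fix $i\in T_0$, and put

$$u_r=\big(\sqrt{w_i}\,(f_r-\mu_i),\ \sqrt{\beta_i+2e_i}\big)\in\mathbb R^{\ell+1},\qquad q_r=\pi_i(f_r),\qquad\bar u=\sum_rq_ru_r.$$

Then $\|u_r\|^2=h_i(f_r)$, $\|\bar u\|^2=h_i(\bar f_i)$ and $\|(u_1+u_2)/2\|^2=h_i(z)$. Let $x_r=\|u_r\|^2-\tau_1$. Since $i\in T_0$, all $x_r$ are nonnegative, and $x_r\ge t$ for $r\ge3$.

Define $\kappa\ge0$ by $\kappa^2=\min\{h_i(z),8/9\}$. By (7) and Lemma 4, it suffices to prove

$$R\sum_rq_rx_r+\|\bar u\|^2\ge(2\gamma-\gamma^2)\kappa^2.\tag{10}$$

Write $q=q_1+q_2$, and choose $s\in[0,1]$ with $q_1=sq$. Put $v=su_1+(1-s)u_2$ and $x=sx_1+(1-s)x_2$. Expanding the square gives

$$\|v\|^2=(2s-1)^2\tau_1+4s(1-s)h_i(z)+(2s-1)\big(sx_1-(1-s)x_2\big)\ge\kappa^2-x.$$

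Hence $\kappa\|v\|\ge\min\{\kappa^2,\|v\|^2\}\ge\kappa^2-x$.

Next, use $\|\bar u\|^2\ge2\gamma\kappa\|\bar u\|-\gamma^2\kappa^2$ and $\|\bar u\|\ge q\|v\|-\sum_{r\ge3}q_r\|u_r\|$. The left side of (10) is then at least

$$(2\gamma-\gamma^2)\kappa^2+(R-2\gamma)qx+\sum_{r\ge3}q_r\big(Rx_r-2\gamma\kappa(\kappa+\|u_r\|)\big).$$

The middle term is nonnegative because $R\ge2$. If $r\ge3$ and $\|u_r\|^2\le2$, then

$$2\gamma\kappa(\kappa+\|u_r\|)\le\frac{40}9\gamma\le Rt\le Rx_r.$$

If instead $\|u_r\|^2>2$, then $t\le2-\tau_1$ gives

$$2\gamma\kappa(\kappa+\|u_r\|)\le Rt+2(\|u_r\|-\sqrt2)\le R(2-\tau_1)+R(\|u_r\|^2-2)=Rx_r.$$

This proves (10). □

**Lemma 6.** *If $m=1$, then Algorithm 1 has cost at most $2V$.*

*Proof.* Let $T_1=T_0\cup\{l_1\}$ and $T_3=T_0\cup\{l_1,l_2,l_3\}$. Write $\Phi(T,\theta)=\sum_{i\in T}\Phi_i(\theta)$. For $\theta$ and $\gamma$ as in Lemma 5, combine that lemma with (6) and (9). Since $\tau_1\ge1$ and $\Delta\ge3$, we obtain

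$$\Phi(T_1,\theta)\ge(1-\theta)(\Delta+1)+\theta(\Delta-1)\psi(\gamma),\tag{11}$$

$$\Phi(T_3,\theta)\ge(1-\theta)(\Delta+3-2t)+\theta(\Delta-1)\psi(\gamma).\tag{12}$$

Either of the following conditions, for $T=T_1$ or $T=T_3$, finishes the proof.

**(I)** $\Phi(T,2/\Delta)\ge\Delta$. Then $2a\,\mathrm{cost}(A)+(1-2a)\,\mathrm{cost}(B)\ge2=\omega$, so $\mathrm{cost}(S_1)\le2V$.

**(II)** $\Phi(T,\theta)\ge|T|\frac{\Delta-2}{\Delta-1}$ for $\theta=\frac{2(\Delta-1)}{\Delta|T|}$. Then (5) holds with $y_i=(\Delta-1)/|T|$ on $T$ and $y_i=0$ elsewhere.

**Case 1: $\Delta\le4$ or $t\ge1/3$.** Use (II) with $T_1$. Here $\theta=\frac{2(\Delta-1)}{\Delta(\Delta+1)}\le\frac13$ and $R\ge\Delta/2$. By (11), it suffices to have

$$\psi(\gamma)\ge H(\Delta):=\frac{(\Delta+1)(\Delta^2-5\Delta+2)}{2(\Delta-1)^3}.$$

For $\Delta=3,4$, we have $H(\Delta)<0$ and take $\gamma=0$. Otherwise $t\ge1/3$, so we may take $\gamma=\min\{1,3\Delta/80\}$. For $\Delta\ge10$, this gives $\psi(\gamma)\ge13/24>1/2>H(\Delta)$. The remaining values are as follows.

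| $\Delta$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| $\psi(\gamma)$ is at least | 0.30 | 0.35 | 0.40 | 0.45 | 0.49 |
| $H(\Delta)$ is at most | 0.10 | 0.23 | 0.30 | 0.35 | 0.38 |

**Case 2: $\Delta\ge7$ and $t<1/3$.** Use (I) with $T_3$. Here $\theta=2/\Delta\le2/7$ and $R\ge5/2$. Take $\gamma=9t/16$, so that $\psi(\gamma)\ge29t/32$. By (12),

$$\Phi(T_3,\theta)\ge\Delta-2+\frac57(3-2t)+\frac{12}7\cdot\frac{29}{32}t\ge\Delta+\frac17.$$

**Case 3: $\Delta\in\{5,6\}$ and $t<1/3$.** Use (II) with $T_3$. Here $\theta$ is $1/5$ or $5/27$, respectively, and $R\ge4$. Take $\gamma=9t/10$, so that $\psi(\gamma)\ge34t/25$. By (12),

$$\Phi(T_3,\theta)\ge\frac{32}5-\frac{64}{125}t>6\quad(\Delta=5),\qquad\Phi(T_3,\theta)\ge\frac{22}3-\frac{10}{27}t>\frac{36}5\quad(\Delta=6).$$

These are the bounds required by (II). □

**Theorem 2.** *For arbitrary penalties and arbitrary dimension, Algorithm 1 outputs at most $k$ centers of $A\cup B$ with cost at most*

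$$2\big(a\,\mathrm{cost}(A)+b\,\mathrm{cost}(B)\big).$$

*Consequently, $\mathrm{OPT}_k\le2\,\mathrm{LAG}_k$ for every discrete or continuous instance. The Lagrangian duality gap of DKPP, with or without penalties, is exactly 2.*

*Proof.* The first statement follows from Lemmas 3 and 6 and the two cases treated after (4). Lemma 1 gives the second statement, and part 1 of Theorem 1 then gives the third. □

### 4.2 Analysis for unrestricted centers

The example in part 2 of Theorem 1 has $a=1/k$. We now show that its ratio is the right one as $a\to0$, and that penalties are necessary for it.

**Theorem 3.** *Consider a continuous instance, and let $A$ and $B$ be as above with $a\le1/16$. Then*

$$\mathrm{OPT}_k\le\frac32\cdot\frac{1+8a}{1-8a}\,V.$$

*Without penalties, $\mathrm{OPT}_k\le V/(1-\sqrt a)$.*

*Proof.* As before, we may assume $A\ne\emptyset$. For a star $T$, put $Q_T=\min_z\sum_{i\in T}w_ic(\mu_i,z)$. Taking $z$ to be its center shows that

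$$Q_T+\sum_{i\in T}\beta_i\le\sum_{i\in T}\delta_i.\tag{13}$$

Let $\eta=8a$ and $\omega^*=\mathrm{OPT}_k-\mathrm{cost}(B)$. We first prove

$$\omega^*\le\frac32a(1+\eta)\sum_i\delta_i+a\Big(1+\frac1\eta\Big)\sum_ie_i.\tag{14}$$

For $m\ge2$, this follows from Lemma 3. So assume $m=1$ and $\omega^*>0$.

Take two leaves $i,i'$ with weights $w\le w'$ and $w'>0$, and put $d=c(\mu_i,\mu_{i'})$. We may close $i$, replace both leaves by the centroid of $E_i\cup E_{i'}$, or close $i'$. Hence $\omega^*$ is at most each of

$$\beta_i+w\,c(\mu_i,i'),\qquad\beta_i+\beta_{i'}+\frac{ww'}{w+w'}d,\qquad\beta_{i'}+w'c(\mu_{i'},i).$$

Use $c(\mu_i,i')\le(1+\eta)d+(1+1/\eta)c(\mu_{i'},i')$ and its symmetric counterpart. Add the three bounds with coefficients

$$(w',\,w,\,0)\ \text{ if }w\le\frac{w'}2,\qquad\Big(w'-\frac w2,\ \frac{w+w'}2,\ w-\frac{w'}2\Big)\ \text{ otherwise}.$$

In both cases,

$$(w+w')\omega^*\le\frac32\big(w'\beta_i+w\beta_{i'}+(1+\eta)ww'd\big)+\Big(1+\frac1\eta\Big)(w'e_i+we_{i'}).$$

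This also holds when $w=w'=0$. Sum over the pairs in a star $T$ and divide by its total weight. By (2) and (13),

$$(|T|-1)\omega^*\le\frac32(1+\eta)\sum_{i\in T}\delta_i+\Big(1+\frac1\eta\Big)\sum_{i\in T}e_i.$$

If the total weight is zero, the same bound follows from $\omega^*\le\beta_i$. Summing over stars proves (14), because $\sum_T(|T|-1)\ge\Delta=1/a$.

By (6), $\delta_i\le A_i/(1-\eta)+B_i/\eta$. Also $e_i\le B_i$. Substituting in (14) and using $\eta\le1/2$ gives

$$\mathrm{OPT}_k\le\frac32\cdot\frac{1+\eta}{1-\eta}\,a\,\mathrm{cost}(A)+\frac{47}{32}\,\mathrm{cost}(B).$$

The first claim follows, since $b(1+\eta)/(1-\eta)\ge1$.

Without penalties, move every leaf to its centroid and merge clusters as in Ward (1963). Merging two clusters of a star costs $ww'd/(w+w')$, interpreted as zero if both are empty, and reduces $Q_T$ by the same amount. By (2), some merge costs at most $Q_T/(|T|-1)$. By induction, $r$ merges can be made at total cost at most $rQ_T/(|T|-1)$.

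Give each star $|T|-1$ tokens, choose $m$ of all the tokens uniformly, and make one merge for each chosen token. By (13), the expected extra cost is at most $a\sum_i\delta_i$. Applying (6) with $\theta=\sqrt a$ yields

$$\mathrm{OPT}_k\le\frac{a}{1-\sqrt a}\,\mathrm{cost}(A)+(1+\sqrt a)\,\mathrm{cost}(B)=\frac{V}{1-\sqrt a}.\qquad\square$$

### 4.3 Algorithm running time analysis

Computing the distances, centroids and stars takes $O((n+k_2)k_2\ell)$ arithmetic operations. Algorithm 1 examines $O(k_2^3)$ solutions when $m=1$, and $O(k_2)$ solutions otherwise. Each is evaluated in $O(nk_2)$ operations. The algorithm is thus deterministic and runs in polynomial time.

## 5. Discussion

We have found the exact cost of pricing the cardinality constraint in DKPP. No comparison with DKM-P($\lambda$), or with any stronger relaxation of the priced problem, can bring the ratio of Ren et al. (2022) below 2. The pricing step itself never loses more than 2. By part 3 of Theorem 1, this factor cannot be confined to the connection cost.

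We have not determined the gap of the continuous problem with penalties. It lies in $[3/2,2]$, and Theorem 3 shows that examples exceeding $3/2$ by a fixed amount must have $a$ bounded away from zero. The best ratio in (3) also remains open. Finally, KM-P relaxes the priced problem further, so its integrality gap may be larger than 2.
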